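\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spr}{\tau_{\mathrm{spr}}}

\title{Multi-Agent Low-Dimensional Linear Bandits:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short regret analysis of SubGoss, the algorithm of Chawla, Sankararaman and Shakkottai for a multi-agent linear bandit whose parameter lies in one of finitely many known subspaces. Their main theorem is false as printed, as we show by two counterexamples. The fault is confined to the term that does not depend on the horizon. We prove the theorem with that term corrected, for the same algorithm and the same range of parameters, and with no loss in the other terms. The printed inequality follows on every instance at all large horizons, and at every horizon under an explicit separation condition. The proof starts a fresh rumor after each phase. The analysis of the network then reduces to a union bound and a geometric series.
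\end{abstract}

\section{Introduction}
In a gossip bandit, several agents face one learning problem and occasionally tell each other which option looks best. Chawla, Sankararaman and Shakkottai \cite{css} brought this idea to linear bandits, with candidate subspaces as the options. Their Theorem~1 bounds each agent's regret by three terms: the cost of LinUCB on the correct subspace, the cost of exploration, and a constant that pays for the time until every agent has found that subspace.\footnote{Statements and numbering refer to the arXiv version of \cite{css}. We have not compared it with the journal text.} The constant is the difficult part. We bound it by a simpler argument, and show that its printed value has to be changed.

\medskip
\textbf{Model Overview:} There are $N$ agents and $K$ known subspaces of dimension $m$, exactly one of which contains the unknown parameter $\theta^*$. Each agent examines about $K/N$ subspaces at a time. Over $T$ rounds it receives $O(\log T)$ messages, each naming one subspace.

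\medskip
The \textbf{main contributions} are the following.

\medskip
\textbf{1. A short proof of the regret bound:} Theorem~\ref{thm:main} gives regret $O(m\sqrt T\log T+\frac KN m\sqrt T)$ plus an explicit constant. Apart from the standard LinUCB calculation, the proof consists of one concentration lemma and one proposition. The only imported result is the single-agent confidence ellipsoid of \cite{oful}, a form of which \cite{css} also imports.

\medskip
\textbf{2. A necessary correction:} We do not prove the printed inequality of \cite{css} in all cases, because it fails already for two agents and two lines in the plane. It also fails for mutually orthogonal subspaces, on instances where our bound is tight up to a constant factor (Theorem~\ref{thm:false}). It becomes true once a single coefficient is replaced, and it holds unchanged for all large $T$ (Corollary~\ref{cor:printed}).

\medskip
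\noindent\textbf{Related Work:} Bandit algorithms that gossip arm indices were developed in \cite{social,gosine}. The closest arguments to ours are those of \cite{gosine,css}. From them we take the decomposition of the regret, and the observation that the best index travels like a rumor once agents stop making mistakes. They define a random stabilization phase, couple the later evolution with a rumor process, show that the active sets freeze, and bound the freezing time through nested tail sums. In \cite{css} the coupling is referred back to \cite{gosine}. Variants of this scheme appear in \cite{newton,vial,hetero}. We replace it by Proposition~\ref{prop:spread}, in which every rumor starts at a deterministic phase. We know of no other proof, and no earlier correction, of the theorem of \cite{css}.

Projected LinUCB comes from \cite{lale}. Our treatment of it is the usual one of \cite{dani,oful}. The exponential supermartingale, reward table and change of measure used below are standard tools; see \cite{book}.

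\section{Problem Setup}
We use the model of \cite{css}. Norms are Euclidean, $\|x\|_V^2=x^\top Vx$, and $[n]=\{1,\dots,n\}$. Let $K\ge2$ be a multiple of $N$. The matrices $U_1,\dots,U_K\in\R^{d\times m}$ have orthonormal columns, and $P_k=U_kU_k^\top$. The parameter satisfies $\|\theta^*\|\le1$ and lies in exactly one of the column spaces. The analysis calls this subspace~$1$; the agents do not know its label.

In round $t$, agent $i$ picks $a_t^{(i)}$ from a set $\mathcal A_t$ that lies in the unit ball and contains the columns of every $U_k$. It observes $\langle a_t^{(i)},\theta^*\rangle+\eta_t^{(i)}$. Given the agent's past observations and current action, $e^{z\eta_t^{(i)}}$ has conditional mean at most $e^{z^2/2}$ for every real $z$.

\medskip
\textbf{Collaboration among Agents:} The network is an irreducible stochastic $N\times N$ matrix $G$. A \emph{call} by agent $i$ reaches an agent drawn from $G(i,\cdot)$, independently of the past and of the other calls. In the associated \emph{rumor process}, only agent~$1$ is informed at first. At each step every agent makes a call, and becomes informed if it reaches an agent informed before that step. Let $\spr$ be the number of steps needed to inform everyone.

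\medskip
\textbf{Performance Metric:} The regret of agent $i$ is $R_T^{(i)}=\sum_{t\le T}w_t^{(i)}$, where
\[
w_t^{(i)}=\max_{a\in\mathcal A_t}\langle a-a_t^{(i)},\theta^*\rangle\in[0,2\|\theta^*\|].
\]

\section{SubGoss Algorithm}
We restate the algorithm of \cite{css}. Its inputs are $b>1$, $\lambda$ and $\delta$. Phase $j\ge1$ lasts $\lceil b^{j-1}\rceil$ rounds. During it, agent $i$ \emph{holds} an active set $S_j^{(i)}$ of at most $M=K/N+2$ subspaces. Initially this is the agent's \emph{sticky} set $\{(i-1)K/N+1,\dots,iK/N\}$, whose members it never discards. A phase has three steps.

\medskip
1. \textsc{Explore}. For each $k\in S_j^{(i)}$, play each column of $U_k$ exactly $8\lceil b^{(j-1)/2}\rceil$ times. Form the least squares estimate $\widetilde\theta_{k,j}^{(i)}=U_k\bar r$, where $\bar r_p$ is the average reward of column $p$ over all of the agent's exploration of subspace $k$ so far. \emph{Select} the active subspace whose estimate has the largest norm.

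\medskip
2. \textsc{Projected LinUCB}. Let $k$ be the selected subspace. In each remaining round, play an action maximizing the index
\[
\langle\widehat\vartheta,U_k^\top a\rangle+\beta\,\|U_k^\top a\|_{V^{-1}},\qquad
\beta=\sqrt\lambda+\sqrt{2\log\tfrac1\delta+m\log\left(1+\tfrac n{\lambda m}\right)}.
\]
Here $V=\lambda I_m+\sum xx^\top$ and $\widehat\vartheta=V^{-1}\sum rx$. The sums run over the agent's $n$ earlier LinUCB rounds on subspace $k$, with features $x=U_k^\top a$ and rewards $r$. This is the rule of \cite{css} written in the coordinates of $U_k$.

\medskip
3. \textsc{Communicate}. Make a call, and add the subspace selected by the called agent to the active set. If the size would exceed $M$, first discard whichever of the two non-sticky members has the estimate of smaller norm.

\medskip
\noindent\textbf{Remark:} Step 1 fits inside every phase from
\[
\tau_0=\min\left\{j:\ \lceil b^{l-1}\rceil\ge8mM\lceil b^{(l-1)/2}\rceil\text{ for all }l\ge j\right\}
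\]
onward. In earlier phases, \cite{css} spreads the available exploration evenly over the active set. All our results hold for any fixed schedule for doing so and any fixed tie-breaking rule. Empty averages are read as zero.

\section{Main Result}
Let $\alpha\in(0,\pi/2]$ be the smallest angle between $\theta^*$ and a wrong subspace. There are two natural gaps:
\[
\Delta=\min_{k\ne1}\|\theta^*-P_k\theta^*\|=\|\theta^*\|\sin\alpha,\qquad
\gamma=\min_{k\ne1}\big(\|\theta^*\|-\|P_k\theta^*\|\big)=\|\theta^*\|(1-\cos\alpha).
\]
The first is the gap of \cite{css}. The second separates the norms that the algorithm compares. They satisfy $\Delta^2/2\le\gamma\le\Delta$, and they agree for orthogonal subspaces. As in \cite{css}, put
\[
\beta_T=\sqrt\lambda+\sqrt{2\log T+m\log\left(1+\tfrac{T-1}{\lambda m}\right)},\quad
g(b)=\tfrac1{b-1}+\tfrac1{\log b},\quad h_{b,T}=b\big(1+(T-1)(b-1)\big).
\]
The two horizon-dependent terms of their bound are
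\[
\Lambda_T=\sqrt{8mT\beta_T^2\log\left(1+\tfrac T{m\lambda}\right)},\qquad
X_T=16mM\left(\log_bh_{b,T}+\frac{\sqrt{h_{b,T}}-1}{\sqrt b-1}\right).
\]

\begin{theorem}\label{thm:main}
Let all agents run SubGoss with $b>1$, $\lambda\ge1$ and $\delta=1/T$. Define
\[
L=3+\log(KN),\qquad
Q=\max\left\{b^{\tau_0},\ \frac{b^{3/2}}{\sqrt{b-1}}\cdot\frac{m^2L^2}{\gamma^4}\right\},\qquad
C=4g(b)\,\|\theta^*\|\,Q\,\E[b^{\spr}].
\]
Then, for every agent $i$ and every $T\in\mathbb N$,
\begin{equation}\label{eq:main}
\E[R_T^{(i)}]\le\underbrace{\tfrac67\Lambda_T+2}_{\text{Projected LinUCB}}
+\underbrace{C}_{\text{finding and spreading subspace }1}
+\underbrace{X_T}_{\text{exploration}}.
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:}

1. The form of $C$ has a simple meaning. After about $Q$ rounds the agents can recognize the correct subspace. Spreading it takes $\spr$ further phases, each of which multiplies the elapsed time by about $b$.

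2. The network enters only through $\E[b^{\spr}]$, whereas \cite{css} uses $\E[b^{2\spr}]$. The former can be finite when the latter is infinite.

\subsection{Comparison with the Original Bound}
Under the same hypotheses, Theorem 1 of \cite{css} asserts that
\begin{equation}\label{eq:printed}
\E[R_T^{(i)}]\le\Lambda_T+2+2g(b)\left(\lceil b^{2\tau_0}\rceil+48N\,\frac{b^3}{\log b}\,\frac{m^4}{\Delta^6}+b\,\E[b^{2\spr}]\right)+X_T.
\end{equation}

\begin{corollary}\label{cor:printed}
Let $\kappa=L^4\sin^6\alpha/(1-\cos\alpha)^8$.

(a) Inequality \eqref{eq:printed} always holds with the coefficient $48N$ replaced by $\kappa$. In particular, it holds as printed for every $T$ if $\kappa\le48N$.

(b) It holds as printed whenever $\Lambda_T\ge7C$. On every instance, it holds for all large $T$.
\end{corollary}
\begin{proof}
By the AM--GM inequality and the definition of $Q$,
\[
2\|\theta^*\|Q\,\E[b^{\spr}]\le\frac{\|\theta^*\|^2Q^2}b+b\,\E[b^{2\spr}]
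\le b^{2\tau_0}+\frac{b^2}{b-1}\cdot\frac{\|\theta^*\|^2m^4L^4}{\gamma^8}+b\,\E[b^{2\spr}].
\]
Since $\|\theta^*\|^2L^4/\gamma^8=\kappa/\Delta^6$ and $\log b\le b-1$, this gives (a). For (b), the condition gives $\frac67\Lambda_T+C\le\Lambda_T$, and $\Lambda_T\to\infty$. If $C=\infty$, the right side of \eqref{eq:printed} is infinite too.
\end{proof}

For example, $\kappa\le48N$ for all large $N$ if $\alpha$ is bounded below and $K$ is polynomial in $N$. Some restriction is unavoidable, as the next theorem shows. Its proof is in Appendix~\ref{app:false}.

\begin{theorem}\label{thm:false}
Inequality \eqref{eq:printed} is false, even if its right side is multiplied by an arbitrary absolute constant. Both of the following occur with $m=1$, finite action sets that do not change over time, and independent standard Gaussian noise.

(a) For any fixed $b>1$ and $\lambda\ge1$, there are instances and horizons with $d=K=N=2$ and $\Delta\to0$ for which the expected regret is $\Omega(\Delta^{-7})$, while the right side of \eqref{eq:printed} is $O(\Delta^{-6})$.

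(b) For $b=4$ and $\lambda=1$, there are instances with mutually orthogonal subspaces, and horizons, indexed by $q\to\infty$, for which some agent has expected regret $\Omega(\sqrt q\,2^{12q})$. The right side of \eqref{eq:printed} is $O(2^{12q})$, and that of \eqref{eq:main} is $O(\sqrt q\,2^{12q})$.
\end{theorem}

\noindent\textbf{Remark (Source of the discrepancy):} Two steps in \cite{css} affect the dependence on the gap. The argument before their Lemma~5 uses accuracy $\Delta/2$ to order the norms of the estimates, where $\gamma/2$ is needed. The proof of their Proposition~3 evaluates $\int_0^\infty u^3e^{-cu}\,du$ as $6/c^3$ instead of $6/c^4$. Since $\gamma=\Delta$ in Theorem~\ref{thm:false}(b), redefining the gap as $\gamma$ does not by itself repair \eqref{eq:printed}.

\subsection{Proof Sketch}
Call a phase bad if some active estimate is wrong by $\gamma/2$ or more. During a run of good phases, subspace~$1$ travels at least as fast as a rumor. After each phase $l$, start a new rumor at agent~$1$ using the algorithm's own calls, and let $\sigma_l$ be its spreading time. All agents select correctly after phase $J$, the largest value of $l+\sigma_l$ over a fixed initial phase and the later bad phases. Now bound $b^J$ by a sum over $l$. Each term factors in expectation, because $\sigma_l$ depends only on calls made after phase $l$. What remains is a geometric series. Appendices~\ref{app:main} and~\ref{app:ucb} give the complete proof.

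\section{Conclusions and Open Problems}
The growth in $T$ claimed for SubGoss in \cite{css} is correct and has a short proof. In the additive constant, the identification time and the network factor multiply, and Theorem~\ref{thm:false}(b) shows that this product is attained. The worst-case dependence on $\Delta$ alone remains open. With the other parameters fixed, Theorem~\ref{thm:main} gives a constant $O(\Delta^{-8})$, while Theorem~\ref{thm:false}(a) requires $\Omega(\Delta^{-7})$.

\begin{thebibliography}{10}
\bibitem{oful} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{gosine} R. Chawla, A. Sankararaman, A. Ganesh and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. \emph{AISTATS}, 2020. arXiv:2001.05452.
\bibitem{css} R. Chawla, A. Sankararaman and S. Shakkottai. Multi-agent low-dimensional linear bandits. arXiv:2007.01442. Journal version: \emph{IEEE Transactions on Automatic Control}, pages 2667--2682, 2023.
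\bibitem{hetero} R. Chawla, D. Vial, S. Shakkottai and R. Srikant. Collaborative multi-agent heterogeneous multi-armed bandits. \emph{ICML}, 2023. arXiv:2305.18784.
\bibitem{dani} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem{lale} S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Stochastic linear bandits with hidden low rank structure. arXiv:1901.09490, 2019.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{newton} C. Newton, A. Ganesh and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427, 2021.
\bibitem{social} A. Sankararaman, A. Ganesh and S. Shakkottai. Social learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.
\bibitem{vial} D. Vial, S. Shakkottai and R. Srikant. Robust multi-agent bandits over undirected graphs. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(3), Article 53, 2022. arXiv:2203.00076.
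\end{thebibliography}

\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Definitions and Notations}
We may assume $\E[b^{\spr}]<\infty$. For $l\ge\tau_0$, let $B_l$ be the event that phase $l$ is \emph{bad}, meaning that
\[
\|\widetilde\theta_{k,l}^{(i)}-P_k\theta^*\|\ge\gamma/2\quad\text{for some }i\in[N]\text{ and }k\in S_l^{(i)}.
\]
Otherwise the phase is \emph{good}. \emph{Rumor $l$} is the rumor process whose $u$th step uses the calls made at the end of phase $l+u$, for $u=1,2,\dots$. Its spreading time $\sigma_l$ has the law of $\spr$ and is independent of $B_l$. Put $s=\lfloor\log_bQ\rfloor\ge\tau_0$ and
\[
J=\sup\big\{l+\sigma_l:\ l=s,\text{ or }l>s\text{ and phase }l\text{ is bad}\big\}.
\]

\subsection{Intermediate Results}

\begin{lemma}\label{lem:bad}
For $l\ge\tau_0$, we have $\PP(B_l)\le(L/\xi)^4$, where $\xi=\gamma^2b^{(l-1)/2}/m$.
\end{lemma}
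\begin{proof}
Fix an agent $i$, a subspace $k$ and a column $p$ of $U_k$. Let $n$ be the number of the agent's exploration samples of this column through phase $l$, and let $Z$ be the sum of their noises. Each sample is chosen before its noise is seen, so iterating the sub-Gaussian bound gives $\E[e^{zZ-z^2n/2}]\le1$ for every real $z$.

Put $n_0=8b^{(l-1)/2}$. If $k\in S_l^{(i)}$, then $n\ge n_0$, and $Z/n$ is the $p$th coordinate of $\widetilde\theta_{k,l}^{(i)}-P_k\theta^*$ in the basis $U_k$. Set $Y_{ikp}=\frac{n_0}2(Z/n)^2$ in this case, and $Y_{ikp}=0$ otherwise. If $Y_{ikp}\ge y>0$, then $zZ-z^2n/2\ge y$ for one of $z=\pm\sqrt{2y/n_0}$. Markov's inequality gives $\PP(Y_{ikp}\ge y)\le2e^{-y}$. With $c=\log(KN)=L-3$, it follows that
\[
\E[(Y_{ikp}-c)_+^4]\le\int_0^\infty4y^3\cdot2e^{-c-y}\,dy=\frac{48}{KN}.
\]
The lemma is trivial if $\xi\le L$. Otherwise $\xi-c\ge3\xi/L$. On $B_l$, some pair $(i,k)$ has $\frac1m\sum_pY_{ikp}\ge n_0\gamma^2/(8m)=\xi$. Since $y\mapsto(y-c)_+^4$ is convex and nondecreasing,
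\[
(3\xi/L)^4\,\PP(B_l)\le\sum_{i,k}\frac1m\sum_p\E[(Y_{ikp}-c)_+^4]\le48<3^4.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:spread}
Every agent selects subspace $1$ in every phase $j>J$, and $\E[b^J]\le2Q\,\E[b^{\spr}]$.
\end{prop}
\begin{proof}
In a good phase, an active estimate for subspace $1$ has norm above $\|\theta^*\|-\gamma/2$, and every other active estimate has norm below this value. So an agent holding subspace $1$ selects it, keeps it, and passes it to every caller.

Fix $j>J$. Let $l$ be the last bad phase in $(s,j]$, or $l=s$ if there is none. Then $l+\sigma_l<j$, and phases $l+1,\dots,j$ are good. Agent $1$ always holds subspace $1$. By induction on $u=0,\dots,j-l-1$, every agent that knows rumor $l$ after $u$ steps holds subspace $1$ in phase $l+u+1$. As $j-l-1\ge\sigma_l$, all agents hold it in phase $j$, and hence select it.

For the second claim, bound the supremum by a sum:
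\[
b^J\le b^{s+\sigma_s}+\sum_{l>s}\mathbf 1_{B_l}\,b^{l+\sigma_l}.
\]
Lemma~\ref{lem:bad} and the definition of $Q$ give $\PP(B_l)\le(b-1)Q^2b^{-2l-1}$. Since $\sigma_l$ is independent of $B_l$, and $b^s\le Q<b^{s+1}$,
\[
\frac{\E[b^J]}{\E[b^{\spr}]}\le b^s+(b-1)Q^2\sum_{l>s}b^{-l-1}=b^s+\frac{Q^2}{b^{s+1}}\le2Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix an agent. By Proposition~\ref{prop:spread}, each of its rounds lies in the first $J$ phases, or is a later exploration round, or is a LinUCB round on subspace $1$. Regret is nonnegative in every round, so it suffices to add bounds for these three sets of rounds.

The first $J$ phases contain at most $J+b^J/(b-1)\le g(b)b^J$ rounds, each costing at most $2\|\theta^*\|$. By Proposition~\ref{prop:spread}, their expected cost is at most $C$.

If round $T$ lies in phase $j_T$, then $(b^{j_T-1}-1)/(b-1)\le T-1$, that is, $b^{j_T}\le h_{b,T}$. The later exploration rounds therefore cost at most
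\[
2\sum_{j\le j_T}8mM\lceil b^{(j-1)/2}\rceil\le16mM\left(j_T+\frac{b^{j_T/2}-1}{\sqrt b-1}\right)\le X_T.
\]

The LinUCB rounds on subspace $1$ have expected cost at most $\frac67\Lambda_T+2$, by Lemma~\ref{lem:ucb} below. This proves \eqref{eq:main}.\qed

\section{Analysis of Projected LinUCB}\label{app:ucb}
We use the following confidence bound \cite[Theorem 2]{oful}. Let $x_t\in\R^m$ be predictable, and let $y_t=\langle x_t,\vartheta\rangle+\eta_t$, where $\|\vartheta\|\le1$ and the noise is conditionally $1$-sub-Gaussian. Put $V_t=\lambda I_m+\sum_{u\le t}x_ux_u^\top$ and $\widehat\vartheta_t=V_t^{-1}\sum_{u\le t}y_ux_u$. With probability at least $1-\delta$,
\begin{equation}\label{eq:ellipsoid}
\|\widehat\vartheta_t-\vartheta\|_{V_t}\le\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(\lambda^{-m}\det V_t)}\qquad\text{for all }t\ge0.
\end{equation}

\begin{lemma}\label{lem:ucb}
The expected regret of an agent over all its LinUCB rounds on subspace $1$ up to time $T$ is at most $\frac67\Lambda_T+2$.
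\end{lemma}
\begin{proof}
Take $\vartheta=U_1^\top\theta^*$, so that $\langle a,\theta^*\rangle=\langle U_1^\top a,\vartheta\rangle$ for every action $a$. Set $x_t=U_1^\top a_t$ in the rounds in question, and $x_t=0$ in all others. After $n$ such rounds, AM--GM on the eigenvalues gives $\lambda^{-m}\det V_t\le(1+\frac n{\lambda m})^m$. Thus the algorithm's radius $\beta\le\beta_T$ is at least the radius in \eqref{eq:ellipsoid}.

Suppose \eqref{eq:ellipsoid} holds. In these rounds, the index of each action $a$ exceeds its mean reward by an amount in $[0,2\beta_T\|U_1^\top a\|_{V_{t-1}^{-1}}]$. Hence $w_t\le2\beta_T\sqrt{z_t}$, where $z_t=\|x_t\|^2_{V_{t-1}^{-1}}\le1$. We have $z\le\log_2(1+z)$ on $[0,1]$, and $\det V_t=(1+z_t)\det V_{t-1}$. Therefore $\sum_{t\le T}z_t\le m\log_2(1+\frac T{\lambda m})$. By Cauchy--Schwarz, the regret is at most
\[
2\beta_T\sqrt{Tm\log_2\left(1+\tfrac T{\lambda m}\right)}=\frac{\Lambda_T}{\sqrt{2\log2}}\le\tfrac67\Lambda_T.
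\]
Failure of \eqref{eq:ellipsoid} adds at most $2T\delta=2$ to the expectation.
\end{proof}

\section{Proof of Theorem \ref{thm:false}}\label{app:false}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Two Nearly Parallel Lines}
Constants here may depend on $b$ and $\lambda$. Two agents call each other, so $\spr=1$. For a large integer $j$, choose $\alpha\in(0,\pi/2)$ with $\sin\alpha=b^{-j/8}$. Put
\[
U_1=(1,0)^\top,\qquad U_2=(\cos\alpha,\sin\alpha)^\top,\qquad\theta^*=-U_1,
\]
so that $\Delta=b^{-j/8}$. The actions are $U_1$, $U_2$, $a'=(0,-1)^\top$ and $a^*=(-\Delta/2,0)^\top$. Their mean rewards are $-1$, $-\cos\alpha$, $0$ and $\Delta/2$. Let $T$ be the last round of phase $j$. Then $T=\Theta(\Delta^{-8})$, and the right side of \eqref{eq:printed} is $O(\sqrt T\log T+\Delta^{-6})=O(\Delta^{-6})$.

\emph{A wrong selection is costly.} On line $2$, the index of an action $a$ is $f(U_2^\top a)$, where $f(x)=\widehat\vartheta x+\omega|x|$ and $\omega>0$. The indices of $U_2$, $a'$ and $a^*$ are
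\[
f(1),\qquad\Delta f(-1),\qquad\tfrac12\Delta\cos\alpha\,f(-1).
\]
If $f(-1)>0$, then $a'$ beats $a^*$. Otherwise $f(1)=2\omega-f(-1)>0$, and $U_2$ beats $a^*$. Exploration never plays $a^*$ either. So every round of a phase in which line $2$ is selected costs at least $\Delta/2$.

\emph{A wrong selection is likely.} Each agent recommends its only line in phase $1$, and holds both lines thereafter. Its exploration schedule is therefore deterministic. Its two sample means in phase $j$ are independent, with
\[
\bar r_1\sim\mathcal N(-1,1/n_1),\qquad\bar r_2\sim\mathcal N(-\cos\alpha,1/n_2),\qquad1\le n_1,n_2=O(b^{j/2})=O(\Delta^{-4}).
\]
We have $\PP(|\bar r_1|\le1)\ge1/3$. Also $(1-\cos\alpha)\sqrt{n_2}\le\Delta^2\sqrt{n_2}=O(1)$, so $\PP(\bar r_2<-1)=\Omega(1)$. When both events occur, the agent selects line $2$. Its expected regret in phase $j$ alone is thus $\Omega(\Delta b^j)=\Omega(\Delta^{-7})$. This proves (a).

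\subsection{Orthogonal Lines on a Cycle}
Take $b=4$, $\lambda=1$ and a large integer $q$. Put
\[
N=3q,\qquad d=K=2^qN,\qquad\nu=2^{4q+4},\qquad\Delta^2=\frac q{2\nu}.
\]
The subspaces are the coordinate axes, $U_k=e_k$, and the actions are all the vectors $\pm e_k$. Agent $i\ge2$ always calls agent $i-1$, and agent $1$ calls agent $N$. Then $\spr=N-1$ and $\tau_0=q+5$. We take $\theta^*=\Delta e_k$ for a line $k$ in the sticky set of agent $1$, chosen below. This line plays the role of subspace $1$, and $\gamma=\Delta$.

\emph{Agent $1$ is slow to select the true line.} Let $F_k$ be the event that agent $1$ selects line $k$ in one of the first $4q$ phases. Let $\PP_0$ be the law of the system when the parameter is zero. One line is selected per phase, so one of the agent's $2^q$ sticky lines has $\PP_0(F_k)\le4q\,2^{-q}$. Fix this $k$.

Draw all exploration rewards in advance, in one list for each agent and line. The selections depend only on these lists. No other agent holds line $k$ before agent $1$ first selects it. In the first $4q$ phases, agent $1$ explores it at most $4^{\tau_0-1}+\sum_{l\le4q}2^{l+2}\le\nu$ times. Hence $F_k$ is determined by the lists for the other lines and the first $\nu$ entries of agent $1$'s list for line $k$. Changing the parameter from $0$ to $\Delta e_k$ leaves the law of the former unchanged and shifts each of the latter by $\Delta$. The likelihood ratio has second moment $e^{\nu\Delta^2}=e^{q/2}$ under $\PP_0$. By Cauchy--Schwarz,
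\[
\PP(F_k)^2\le4q\,2^{-q}e^{q/2}\longrightarrow0.
\]

\emph{The cycle multiplies the delay.} An index advances by at most one agent per phase. Outside $F_k$, agent $N$ therefore cannot hold line $k$ before phase $4q+N=7q$. Let $T=\Theta(2^{14q})$ be the last round of phase $7q-1$. LinUCB on a line $k'$ plays only $\pm e_{k'}$, since one of these has positive index and all other actions have index zero. So outside $F_k$, agent $N$ loses $\Delta$ in every round up to $T$, and
\[
\E[R_T^{(N)}]\ge(1-o(1))\Delta T=\Omega(\sqrt q\,2^{12q}).
\]
On the other hand,
\[
\Lambda_T+X_T=O(2^{8q}),\qquad b^{2\tau_0}=O(2^{4q}),\qquad N/\Delta^6=O(2^{12q}/q^2),\qquad b^{2\spr}\le2^{12q},
\]
so the right side of \eqref{eq:printed} is $O(2^{12q})$. Finally, $L=\Theta(q)$ and $Q=\Theta(2^{8q})$, which gives $C=\Theta(\Delta\,2^{8q}\,4^{3q})=\Theta(\sqrt q\,2^{12q})$. This proves (b).\qed
\end{appendices}

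\end{document}
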